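\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\Qb}{\overline{\mathbb Q}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{\bfseries\sffamily Non-Archimedean Energy and the Heights of\\ Totally $p$-adic Points in Projective Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be a finite set of primes. An algebraic point of projective space $\PP^d$ is {\em totally $S$-adic} if all of its conjugates are $\Q_p$-rational for every $p\in S$. We show that the Weil height at which such points become Zariski dense is
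\[
\frac{d}{d+1}\sum_{p\in S}\frac{\log p}{p-1},
\]
up to an additive error which depends on $d$ but not on $S$. The main term is the sum over $S$ of the normalized ground state energies of a $d$-dimensional version of Sinclair's non-archimedean plasma. The lower bound is an instance of the determinant method. The upper bound shows that this method is optimal on $\PP^d$ up to a bounded error. To prove it we exclude the charges from a sparse set of cosets at each prime, apply Zhang's arithmetic ampleness theorem, and use the Picard group of a degenerate curve to make a complete intersection split at every prime of $S$.
\end{abstract}

{\bf MSC2020:} 11G50, 14G40, 11S05, 31C15, 82B21

\section{Introduction}

The question in this paper comes from Diophantine geometry, and the answer is an electrostatic energy.

Fix a finite set $S$ of primes, and consider the algebraic points of $\PP^d$ whose conjugates all lie in $\PP^d(\Q_p)$ for every $p\in S$. The conjugates of such a point are confined to a compact set, so they must crowd together, and the product formula charges for this crowding in height. How large is the charge? Special points, and whole special subvarieties, may avoid it. We therefore ask for the infimum $\lambda_d(S)$ of those $t$ for which the points of height at most $t$ are Zariski dense. The natural scale turns out to be
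\[
L(S)=\sum_{p\in S}w_p,\qquad\text{where}\qquad w_p=\frac{\log p}{p-1}.
\]
For instance, $L(S)=\log X+O(1)$ when $S$ consists of the primes up to $X$.

What answer should we expect? Sinclair \cite{Sinclair} studied $N$ charges in $\Z_p$ whose density of states is the $\beta$ power of the absolute value of their Vandermonde determinant, and he pointed to the connection between the low-energy states of this system and problems about heights. At $\beta=1$ the partition function, divided by $N!$, is the probability that a monic polynomial of degree $N$ splits in $\Z_p$, and this is $\exp(-\frac12w_pN^2+o(N^2))$ \cite{BGMR}. There are roughly $e^{tN^2}$ integer polynomials with coefficients at most $e^{tN}$, so one expects split ones to appear at $t=\frac12L(S)$. In dimension $d$ the Vandermonde determinant has a natural analogue, whose normalized ground state energy is $\frac d{d+1}w_p$. Our main result, Theorem~\ref{main}, is that adding these local energies gives the global answer:
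\begin{equation}\label{intro}
\frac d{d+1}L(S)-1\ \leq\ \lambda_d(S)\ \leq\ \frac d{d+1}L(S)+Cd^2,
\end{equation}
where $C$ is an absolute constant.

Earlier work concerns $d=1$, where $\lambda_1(S)$ is the limit infimum of the height of totally $S$-adic numbers. Bombieri and Zannier \cite{BZ} proved
\[
\frac12\sum_{p\in S}\frac{\log p}{p+1}\leq\lambda_1(S)\leq L(S).
\]
Fili and Petsche \cite{FP} raised the lower bound by a bounded amount using energy integrals. Upper bounds were reproved or extended in \cite{Fili,PS,CF}. Fili's argument rests on Rumely's Fekete--Szeg\H{o} theorem with splitting conditions \cite{Rumely}. That theorem gives infinitely many totally $S$-adic algebraic integers whose complex conjugates lie in any given disc about $0$ of radius greater than $e^{L(S)}$. Taking $d$-tuples of these in one direction, and projecting to $\PP^1$ in the other, gives $\frac12L(S)-O(1)\leq\lambda_d(S)\leq L(S)$. Inequality \eqref{intro} locates $\lambda_d(S)$ in this range for every $d$.

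The result is informative when $L(S)$ is large compared with $d$, and the error term cannot simply be dropped. If $S$ is a single large prime, Pottmeyer's bound \cite{Pottmeyer} (see also \cite{Pottmeyer2}) shows that $\lambda_d(S)$ is asymptotic to $L(S)$. We treat only projective space, and only splitting in $\Q_p$ itself.

The lower bound in \eqref{intro} is a form of the $p$-adic determinant method of Heath-Brown \cite{HB}, used at many primes at once as in Salberger \cite{Salberger}. The ratio $d/(d+1)$ is familiar from that subject. Our contribution is the upper bound, and there are two obstacles to it.

The first is that the conjugates cannot be in the local ground state. If they are uniformly distributed in $\Z_p^d$ for all $p\in S$, then the product formula for a single coordinate already forces the height up to $L(S)$. The conjugates must keep away from subvarieties of small height. We show that all the subvarieties which matter at $p$ lie in one hypersurface whose degree is a small fraction of $p$, so that avoiding them costs little energy. This step is in the spirit of Gallagher's larger sieve \cite{Gallagher}. The principle that the product formula is the only obstruction comes from Smith's work on the real line \cite{Smith}, and here we implement it with a theorem of Zhang \cite{Zhang}.

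The second obstacle appears only when $d\geq2$. After a hypersurface is removed, the remaining cosets no longer form a product set, and there is no evident system of $d$ equations with {\em all} of its solutions in those cosets. We construct the first $d-1$ equations globally, and then find the last one on the curve they define. The use of a finite Picard group to correct a divisor is borrowed from Moret-Bailly \cite{MB}.

We review the required facts about heights in Section~\ref{heights}, and state our results precisely in Section~\ref{electro}. The remaining sections contain the proof.

\section{Heights}\label{heights}

\subsection{Notation}

Throughout, $d\geq1$ and $S$ is a finite non-empty set of primes. For each place $v$ of $\Q$ we fix an embedding of $\Qb$ in $\Qb_v$. We normalize $|p|_p=1/p$ and $\ord p=1$, and write $\mu$ for Haar probability measure on $\Z_p$. A point $P\in\PP^d(\Qb)$ is {\em totally $S$-adic} if all of its Galois conjugates lie in $\PP^d(\Q_p)$ for every $p\in S$.

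For $x=(x_0,\ldots,x_d)$ set $\|x\|_v=\max_i|x_i|_v$. We write $\av f(P)$ for the average of a function $f$ over the conjugates of $P$. If $P$ has coordinates $x$ in its field of definition, its {\em height} is
\[
h(P)=\sum_v\av{\log\|x\|_v}\geq0,
\]
and we define
\[
\lambda_d(S)=\inf\big\{t:\text{the totally $S$-adic $P$ with $h(P)\leq t$ are Zariski dense in }\PP^d\big\}.
\]
Given a form $G$ of degree $n$, put $|G|_v(P)=|G(x)|_v/\|x\|_v^n$. If $G$ has rational coefficients and $G(P)\neq0$, the product formula reads
\begin{equation}\label{product}
\sum_v\av{\log|G|_v}(P)=-n\,h(P).
\end{equation}
We write $\|G\|$ for the maximum of $|G(x)|$ on the Euclidean unit sphere of $\C^{d+1}$.

A {\em chart} at $p$ is a system of homogeneous coordinates $y_0,\ldots,y_d$ obtained from $x$ by a matrix in $\mathrm{GL}_{d+1}(\Z_p)$. We usually set $y_0=1$, and identify forms of degree $n$ with polynomials of degree at most $n$. A point of $\PP^d(\Qb_p)$ is {\em integral} in the chart if $|y_i|_p\leq|y_0|_p$ for all $i$. At such a point $|G|_p$ is just the absolute value of the polynomial $G$. The {\em standard} chart is $y=x$.

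\subsection{Two Results from Arakelov Theory}

The first result is the arithmetic Nakai--Moishezon criterion, combined with the inequality of successive minima.

\begin{thm}[Zhang {\cite[Corollary 4.8 and Theorem 5.2]{Zhang}}]\label{zhang}
Let $\cX$ be an integral scheme, flat and projective over $\Z$, with smooth generic fiber. Let $\cL$ be an ample line bundle on $\cX$, with a smooth conjugation-invariant Hermitian metric of positive curvature. Suppose the associated height on $\cX(\Qb)$ is bounded below by a positive constant. Then for all large $j$, the group $H^0(\cX,\cL^j)$ is generated by sections of supremum norm less than $1$.
\end{thm}

The second is the arithmetic B\'ezout inequality. It results from applying $d$ times the formula for the Fubini--Study height of a hypersurface section \cite[\S3.2]{BGS}. The term $d^2$ is an upper bound for the Fubini--Study height of $\PP^d$.

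\begin{thm}\label{bezout}
Let $F_1,\ldots,F_d$ be forms with integer coefficients, of degrees $n_1,\ldots,n_d\geq1$, whose common zero set $\cZ\subseteq\PP^d(\Qb)$ is finite. Then
\[
\sum_{P\in\cZ}h(P)\leq n_1\cdots n_d\bigg(\sum_{i=1}^d\frac{\log\|F_i\|}{n_i}+d^2\bigg).
\]
\end{thm}

\section{Electrostatics}\label{electro}

\subsection{The Canonical Ensemble in $d$ Dimensions}

There are $R=\binom{n+d}d$ multi-indices $\alpha\in\Z_{\geq0}^d$ with $|\alpha|=\alpha_1+\cdots+\alpha_d\leq n$. The numbers $\alpha_1,\ldots,\alpha_d$ and $n-|\alpha|$ play symmetric roles, so each has mean $n/(d+1)$. We set
\[
(z)_j=z(z-1)\cdots(z-j+1)\qquad\text{and}\qquad(y)_\alpha=(y_1)_{\alpha_1}\cdots(y_d)_{\alpha_d}.
\]
The $(y)_\alpha$ with $|\alpha|\leq n$ are a basis over $\Z$ for the polynomials of degree at most $n$.

Place $R$ particles at $y^{(1)},\ldots,y^{(R)}\in\Z_p^d$, and let $\Delta$ be the determinant formed by evaluating the $R$ monomials at these points. We define the energy of this state to be $-\log|\Delta|_p$, so that the partition function at inverse temperature $\beta$ is
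\[
Z(n,p,\beta)=\int_{\Z_p^{dR}}|\Delta|_p^\beta\,d\mu^{dR}.
\]
When $d=1$ this is the canonical ensemble of \cite{Sinclair}. The ground state is found by a classical computation (compare \cite{Bhargava}).

\begin{lemma}\label{ground}
Fix $p$, $d$ and $\beta>0$. As $n\to\infty$, the minimal energy and the free energy $-\beta^{-1}\log Z(n,p,\beta)$ are both asymptotic to $nR\cdot\frac d{d+1}w_p$.
\end{lemma}

\begin{proof}
Up to sign, $\Delta$ is $\prod_\alpha\alpha!$ times the determinant of the $p$-adic integers $(y^{(i)})_\alpha/\alpha!$. This last matrix is unitriangular when the particles sit at the multi-indices themselves. So the minimal energy is $-\sum_\alpha\log|\alpha!|_p$, and Legendre's formula gives its asymptotics. If $p^{\kappa-1}\leq n<p^\kappa$, the same matrix modulo $p$ depends only on the particles modulo $p^\kappa$. The states of minimal energy therefore have measure at least $(pn)^{-dR}=e^{-o(nR)}$.
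\end{proof}

\subsection{Energy and Height}

We can now state the main result.

\begin{thm}\label{main}
There is an absolute constant $C$ such that for every $d\geq1$ and every finite non-empty set $S$ of primes,
\[
\frac d{d+1}L(S)-1\leq\lambda_d(S)\leq\frac d{d+1}L(S)+Cd^2.
\]
Moreover, there is a Zariski dense set of points of height at most $\frac d{d+1}L(S)+Cd^2$ whose conjugates all lie in $\Z_p^d$, in the standard chart, for every $p\in S$.
\end{thm}

The proof occupies Sections~\ref{lower}--\ref{split}. We first record two consequences. The first describes how the small points spread through a projective space, one dimension at a time, as the height passes $\frac12L(S)$, $\frac23L(S)$, $\frac34L(S)$, and so on.

\begin{cor}
Let $m\geq d$, and let $Y_t$ be the Zariski closure of the totally $S$-adic points of $\PP^m$ of height at most $t$. Then $\dim Y_t<d$ if $t<\frac d{d+1}L(S)-1$, and $\dim Y_t\geq d$ if $t\geq\frac d{d+1}L(S)+Cd^2$.
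\end{cor}

\begin{proof}
For the second claim, use a coordinate subspace. For the first, a component of dimension at least $d$ would map dominantly to $\PP^d$ under the projection to some $d+1$ of the coordinates. This projection preserves totally $S$-adic points and does not increase heights.
\end{proof}

The second consequence says, in elementary terms, that no auxiliary polynomial does much better than the one given by the pigeonhole principle.

\begin{cor}
Let $n\geq2$. Consider the non-zero $Q\in\Z[x_1,\ldots,x_d]$ of degree at most $n$ whose values on $\Z^d$ are all divisible by $n!$. The least possible size of the largest coefficient of such a $Q$ is $(n!)^{1/(d+1)}e^{O(d^2n)}$.
\end{cor}

\begin{proof}
Let $S$ be the primes up to $n$, so that $L(S)=\log n+O(1)$. Take a point $P$ as in the last sentence of Theorem~\ref{main} with $Q(P)\neq0$. If $B$ is the size of the largest coefficient, \eqref{product} gives $\log n!\leq\log(RB)+nh(P)$, which is the lower bound.

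For the upper bound, we may use any non-zero element of the lattice spanned by the $(n!/\alpha!)(x)_\alpha$. Since $n!/\alpha!\leq(d+1)^nn^{n-|\alpha|}$, this lattice has index at most $\big((d+1)^nn^{n/(d+1)}\big)^R$. Now apply the pigeonhole principle.
\end{proof}

\subsection{The Potential of a Uniform Charge}

For $z\in\Qb_p$ with $|z|_p\leq1$, the potential created by Haar measure is
\[
u_p(z)=-\int_{\Z_p}\log|z-b|_p\,d\mu(b).
\]

\begin{lemma}\label{potential}
The potential $u_p(z)$ is a decreasing function of the distance from $z$ to $\Z_p$. It equals $w_p$ on $\Z_p$, vanishes at distance $1$, and is at least $(1-p^{-k})w_p$ at distance at most $p^{-k}$, for integers $k\geq1$. Moreover, for every $j\geq1$,
\begin{enumerate}
\item $|(z)_j|_p\leq p^2j\,e^{-ju_p(z)}$;
\item there is a $b\in\Z_p$ with $|(z-b)_j|_p\geq e^{-ju_p(z)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b^*$ be a point of $\Z_p$ nearest to $z$, and let $\delta=\ord(z-b^*)\in[0,\infty]$. For $l\geq1$ put $\phi_l=\min\{1,\max\{0,\delta-l+1\}\}$. For $b\in\Z_p$ the strong triangle inequality gives
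\[
\ord(z-b)=\min\{\delta,\ord(b-b^*)\}=\sum_{l\geq1}\phi_l\,\mathbf 1\{b\equiv b^*\bmod p^l\}.
\]
Thus $u_p(z)=\log p\sum_l\phi_lp^{-l}$, which proves the first assertions. Summing instead over $b=0,\ldots,j-1$,
\[
-\log|(z)_j|_p\geq\log p\sum_l\phi_l\lfloor jp^{-l}\rfloor\geq ju_p(z)-\log p\sum_l\{jp^{-l}\}.
\]
The last sum of fractional parts is at most $\log j/\log p+2$, and (1) follows. For (2), the average of $-\log|(z-b)_j|_p$ over $b\in\Z_p$ is $ju_p(z)$.
\end{proof}

Given a chart at $p$, we define a potential on $\PP^d(\Qb_p)$ by
\[
U_p(P)=\min_{1\leq i\leq d}u_p(y_i)\quad\text{if $P$ is integral},\qquad U_p(P)=0\quad\text{otherwise}.
\]
This is a function of the distance from $P$ to $\Z_p^d$. In particular it is unchanged if the affine coordinates are transformed by an element of $\mathrm{GL}_d(\Z_p)$.

\section{Auxiliary Forms and the Lower Bound}\label{lower}

The next lemma is used for both inequalities in Theorem~\ref{main}. For the lower bound we will let its degree tend to infinity. For the upper bound we will need the degree to be small.

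\begin{lemma}\label{aux}
Let $S'$ be a finite set of primes, with a chart chosen at each, and let $n\geq1$. There is a primitive integer form $Q$ of degree $n$ such that every $P\in\PP^d(\Qb)$ with $Q(P)\neq0$ satisfies
\[
\sum_{p\in S'}\av{U_p}(P)\leq h(P)+\frac{L(S')}{d+1}+\frac1n\bigg(\log R+\sum_{p\in S'}\log\big(p^{2d+1}n^d\big)\bigg).
\]
The last term tends to $0$ as $n\to\infty$ with $S'$ fixed. It is $O(d)$, with an absolute constant, if no prime of $S'$ exceeds $n$.
\end{lemma}

\begin{proof}
For $p\in S'$ let $\Lambda_p$ be the $\Z_p$-span of the polynomials
\[
p^{\lfloor(n-|\alpha|)/(p-1)\rfloor}(y)_\alpha,\qquad|\alpha|\leq n.
\]
Since $n-|\alpha|$ has mean $n/(d+1)$, the index of $\Lambda_p$ among all forms of degree $n$ over $\Z_p$ is at most $\exp(Rnw_p/(d+1))$. By Lemma~\ref{potential}(1) and the bound $U_p\leq w_p$, every $Q\in\Lambda_p$ satisfies
\[
|Q|_p\leq p^{2d+1}n^de^{-nU_p}
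\]
at integral points. At other points this holds because $|Q|_p\leq1$.

The integer forms lying in every $\Lambda_p$ form a subgroup of index at most $B^R$, where $B=\exp(nL(S')/(d+1))$. By the pigeonhole principle this subgroup contains a non-zero $Q$ with coefficients of size at most $B$. Then $|Q|_\infty\leq RB$, and $|Q|_p\leq1$ for $p\notin S'$, so \eqref{product} gives the inequality. The conclusion depends only on the zero set of $Q$, so we may divide $Q$ by its content.

The two assertions about the last term follow from $R\leq\min\{(n+1)^d,(d+1)^n\}$ and Chebyshev's bound for the number of primes up to $n$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
For each $p\in S$ and each hyperplane of $\PP^d$ over $\F_p$, fix a chart in which $y_0=0$ reduces to that hyperplane. There are finitely many ways to select one of these charts for every $p\in S$. Apply Lemma~\ref{aux} to each selection, with $S'=S$ and with $n$ so large that the last term is below $1/5$. Let $Y$ be the union of the resulting hypersurfaces.

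Suppose $P\notin Y$ is totally $S$-adic. A point of $\PP^d(\F_p)$ lies on a proportion less than $1/p$ of the hyperplanes. Hence some hyperplane contains the reductions of at most a proportion $1/p$ of the conjugates of $P$. In the corresponding chart the other conjugates lie in $\Z_p^d$, so $\av{U_p}(P)\geq(1-1/p)w_p$. For this selection of charts, the lemma gives
\[
h(P)\geq\frac d{d+1}L(S)-\sum_p\frac{\log p}{p(p-1)}-\frac15.
\]
The sum over all primes is less than $4/5$.
\end{proof}

\section{Removing Cosets}\label{remove}

We turn to the upper bound. From now on we write $L=L(S)$, and the constants in $O(d)$ are absolute.

We would like the inequality of Lemma~\ref{aux} to hold at {\em every} algebraic point. It does not: the origin has height $0$ and total potential $L$. We repair this by switching off the potential on some cosets. The largest primes of $S$ will lose the largest share. For $p\in S$ put
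\[
L_{>p}=\sum_{\ell\in S,\ \ell>p}w_\ell,\qquad\varepsilon_p=\frac12\exp\Big(-\frac{L_{>p}}{d+1}\Big),\qquad\eta_p=\varepsilon_pw_p.
\]
Since $t\leq2(1-e^{-t})$ for $0\leq t\leq1$, we have
\[
\eta_p\leq(d+1)\Big(e^{-L_{>p}/(d+1)}-e^{-(L_{>p}+w_p)/(d+1)}\Big).
\]
These differences telescope, and so
\begin{equation}\label{cost}
\sum_{p\in S}\eta_p\leq d+1.
\end{equation}

Given a chart at $p$ and a set $A_p\subseteq\F_p^d$, let $\widetilde U_p$ equal $U_p$ at the integral points whose reduction lies in $A_p$, and $0$ elsewhere.

\begin{thm}\label{sieve}
There is a number $c_0=L/(d+1)+O(d)$, and for each $p\in S$ there are a chart obtained from the standard one by an element of $\mathrm{GL}_d(\Z_p)$, an integer $m_p\geq(1-\varepsilon_p)p$ and a set $A_p\subseteq\F_p^d$, such that
\begin{enumerate}
\item every line in $\F_p^d$ parallel to the $y_d$-axis contains exactly $m_p$ points of $A_p$;
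\item $\sum_{p\in S}\av{\widetilde U_p}(P)\leq h(P)+c_0$ for every $P\in\PP^d(\Qb)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $n_p=\lfloor\varepsilon_pp\rfloor$. If $n_p\geq1$, let $Q_p$ be the form given by Lemma~\ref{aux} for the degree $n_p$, the primes of $S$ up to $n_p$, and the standard charts. If $n_p=0$, let $Q_p=1$. By Mertens' theorem,
\[
\sum_{\varepsilon_pp<\ell\leq p}w_\ell\leq\log(1/\varepsilon_p)+O(1)=\frac{L_{>p}}{d+1}+O(1),
\]
where the sum is over primes. We use $U_\ell\leq w_\ell$ for the primes in this range, and Lemma~\ref{aux} for the smaller ones. If $Q_p(P)\neq0$, this gives
\begin{equation}\label{partial}
\sum_{\ell\in S,\ \ell\leq p}\av{U_\ell}(P)\leq h(P)+\frac{L-L_{>p}}{d+1}+\frac{L_{>p}}{d+1}+O(d)\leq h(P)+c_0
\end{equation}
for a suitable positive $c_0=L/(d+1)+O(d)$ which does not depend on $p$.

Since $Q_p$ is primitive, its reduction is a non-zero polynomial over $\F_p$ of degree at most $n_p<p$. Its homogeneous part of highest degree is therefore non-zero at some non-zero vector in $\F_p^d$. Choose the chart so that this vector spans the $y_d$-axis. This does not change $U_p$. Now $Q_p$ has at most $n_p$ zeros on each line parallel to the axis. On each such line choose $m_p=p-n_p$ points at which $Q_p$ is non-zero, and let $A_p$ be the set of chosen points. This proves (1).

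For (2), we may assume that $\av{\widetilde U_p}(P)>0$ for some $p\in S$. Take the largest such $p$. Some conjugate of $P$ reduces into $A_p$, so $Q_p(P)\neq0$. The larger primes contribute nothing, and \eqref{partial} bounds the contribution of the rest.
\end{proof}

We use these charts and sets for the remainder of the paper.

\section{Approximation by Integer Polynomials}\label{approx}

Fix an integer $k\geq1$ with $p^{-k}w_p\leq\eta_p/2$ for all $p\in S$. Let $\Omega_p$ be the set of points of $\Qb_p^{\,d}$ at distance at most $p^{-k}$ from a point of $\Z_p^d$ which reduces into $A_p$. Thus $\Omega_p$ is a finite union of closed polydiscs, and $U_p\geq w_p-\eta_p/2$ on $\Omega_p$.

By Lemma~\ref{potential}(1) we may fix an integer $n_0\geq d\max S$ such that, for every $p\in S$,
\begin{equation}\label{tail}
|(y-b)_\alpha|_p\leq e^{-n_0(w_p-\eta_p)}\quad\text{on }\Omega_p,\qquad\text{whenever }b\in\Z_p^d\text{ and }|\alpha|\geq n_0.
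\end{equation}
Let $\Gamma_p$ be the module of forms $G$ of degree $n_0$ over $\Z_p$ satisfying $|G|_p\leq e^{-n_0(w_p-\eta_p)}$ on $\Omega_p$. It has finite index in the module of all forms of degree $n_0$ over $\Z_p$.

The next lemma shows that being small on $\Omega_p$ does not force a polynomial to be small on the cosets we removed.

\begin{lemma}\label{peak}
For every $P\in\PP^d(\Qb_p)$ there is a $G\in\Gamma_p$ with $|G|_p(P)\geq e^{-n_0\widetilde U_p(P)}$.
\end{lemma}

\begin{proof}
Suppose first that $P$ is not integral. Choose $i\geq1$ so that $y_i$ is a largest homogeneous coordinate of $P$. Then $G=(y_i)_{n_0}$ lies in $\Gamma_p$ by \eqref{tail}, and $|G|_p(P)=1$.

Next suppose that $P$ is integral and $\widetilde U_p(P)=U_p(P)$. Choose $i$ with $u_p(y_i)=U_p(P)$, and take $G=(y_i-b)_{n_0}$ with $b$ as in Lemma~\ref{potential}(2).

In the remaining case $P$ is integral and reduces to a point of $\F_p^d\setminus A_p$. Lift this point to $r\in\Z_p^d$ and consider
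\[
\Theta=\prod_{i=1}^d\big(1-(y_i-r_i)^{p-1}\big)^{n_0}=\sum_\alpha c_\alpha(y)_\alpha,\qquad c_\alpha\in\Z_p.
\]
We have $|\Theta(P)|_p=1$, while $|\Theta|_p\leq p^{-n_0}\leq e^{-n_0w_p}$ on $\Omega_p$. Let $G$ be the sum of the terms with $|\alpha|\leq n_0$. The discarded terms satisfy \eqref{tail}, so $G\in\Gamma_p$. Each discarded term has some $\alpha_i\geq p$, and so has absolute value less than $1$ at $P$. Hence $|G(P)|_p=1$.
\end{proof}

\begin{thm}\label{approxthm}
There is a positive number $c=L/(d+1)+O(d)$ with the following property. Let $n$ be a sufficiently large multiple of $n_0$, and for each $p\in S$ let $T_p$ be any form of degree $n$ over $\Z_p$. Then there is an integer form $F$ of degree $n$ such that $\|F\|\leq e^{cn}$ and, for every $p\in S$,
\[
F\equiv T_p\bmod p\qquad\text{and}\qquad|F-T_p|_p\leq e^{-n(w_p+3\eta_p)}\quad\text{on }\Omega_p.
\]
\end{thm}

\begin{proof}
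Let $\Gamma$ be the lattice of integer forms of degree $n_0$ which lie in $\Gamma_p$ for all $p\in S$. Then $\Gamma\otimes\Z_p=\Gamma_p$ for $p\in S$, and $\Gamma\otimes\Z_p$ contains all forms of degree $n_0$ over $\Z_p$ for $p\notin S$. A basis of $\Gamma$ defines a Veronese embedding of $\PP^d_\Q$. Let $\cX$ be the closure of its image in projective space over $\Z$, and let $\cL$ be the restriction of $\cO(1)$ to $\cX$.

On the generic fiber $\cL$ is $\cO(n_0)$. We give it the Fubini--Study metric multiplied by $e^{-n_0(c_0+1)}$. The Euclidean norm is at least the maximum norm, so the associated height satisfies
\begin{align*}
h_\cL(P)&\geq n_0h(P)+n_0(c_0+1)+\sum_{p\in S}\Big\langle\log\max_{G\in\Gamma_p}|G|_p\Big\rangle(P)\\
&\geq n_0\Big(h(P)+c_0+1-\sum_{p\in S}\av{\widetilde U_p}(P)\Big)\ \geq\ n_0.
\end{align*}
Here we used Lemma~\ref{peak} and then Theorem~\ref{sieve}(2).

Theorem~\ref{zhang} therefore applies. For $n=jn_0$ with $j$ large, it gives a basis $G_1,\ldots,G_R$ over $\Q$ for the forms of degree $n$, consisting of sections of $\cL^j$ with $\|G_i\|\leq e^{(c_0+1)n}$. A section of $\cL^j$ satisfies $|G_i|_p\leq\max_{G\in\Gamma}|G|_p^j$ at every point, for every prime $p$. Hence each $G_i$ has integer coefficients, and $|G_i|_p\leq e^{-n(w_p-\eta_p)}$ on $\Omega_p$ for $p\in S$.

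Put $M=\prod_{p\in S}p^{\lceil4n\eta_p/\log p\rceil}$. By the Chinese remainder theorem there is an integer form $F^*$ satisfying the required conditions at every $p\in S$. These conditions are preserved when we subtract integer multiples of the $MG_i$. Write $F^*=\sum_it_iMG_i$ with $t_i\in\Q$, and take
\[
F=F^*-\sum_i\lfloor t_i\rfloor MG_i.
\]
Then $\|F\|\leq RMe^{(c_0+1)n}$. By \eqref{cost} this is at most $e^{cn}$ for large $n$, where $c=c_0+4(d+1)+2$.
\end{proof}

\section{Splitting a Complete Intersection}\label{split}

We will apply Theorem~\ref{approxthm} $d$ times. By Theorem~\ref{bezout}, each of the resulting equations adds $c$ to the average height of the solutions, and this accounts for the main term $dL/(d+1)$. The task is to choose the targets $T_p$ so that every solution lies in $\Z_p^d$.

We begin with an estimate for the spacing of the roots we intend to use.

\begin{lemma}\label{spacing}
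Let $z_0<z_1<\cdots$ be the non-negative integers lying in $m\geq1$ given residue classes modulo $p$. Let $J\subseteq\{0,\ldots,N-1\}$ be non-empty, and let $t\in\Z_p$. The product of $|t-z_j|_p$ over $j\in J$, with one smallest factor omitted, is at least $\exp(-Npw_p/m)$.
\end{lemma}

\begin{proof}
For $l\geq1$, any $mp^{l-1}$ consecutive terms of the sequence are distinct modulo $p^l$. So at most $\lceil N/(mp^{l-1})\rceil$ of the $z_j$ with $j\in J$ are congruent to $t$ modulo $p^l$. If any of them is, then so is the omitted one, which leaves at most $N/(mp^{l-1})$. Now sum over $l$.
\end{proof}

We write $\Z_p\langle\tau\rangle$ for the ring of power series over $\Z_p$ whose coefficients tend to $0$. Its units are the series congruent modulo $p$ to a non-zero constant. We will use the fact that the supremum of such a series, in one or several variables, on the closed unit polydisc over $\Qb_p$ is the largest absolute value of a coefficient.

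\subsection{The First $d-1$ Equations}

Let $n\geq\max S$ be a large multiple of $n_0$. For $i=1,\ldots,d-1$, let $F_i$ be given by Theorem~\ref{approxthm} with the targets $T_p=(y_i)_n$, where $y$ is the chart at $p$. These forms are now fixed. The last equation will have a much larger degree $N$.

Until Section~\ref{last} we work at one prime $p\in S$, and drop the subscript $p$ from $w$, $\eta$, $m$, $A$ and $\Omega$. Since $\varepsilon_p\leq1/2$, we have
\begin{equation}\label{robin}
m\geq p/2\qquad\text{and}\qquad pw/m\leq w+2\eta.
\end{equation}
Define $\kappa$ by $p^{\kappa-1}\leq n<p^\kappa$. We take $n$ large enough that $\kappa\geq k$ and $e^{3n\eta}>pn$ at every prime of $S$.

Let $\cC\subseteq\PP^d_{\Z_p}$ be the scheme $F_1=\cdots=F_{d-1}=0$, and let $\cC_s$ be its reduction modulo $p^s$. (When $d=1$, $\cC$ is the projective line.) The special fiber $\cC_1$ is defined by the forms $(y_i)_n$. It is supported on the $p^{d-1}$ lines
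\[
\ell_a:\ (y_1,\ldots,y_{d-1})=a\,y_0,\qquad a\in\F_p^{d-1},
\]
which meet only at $(0:\cdots:0:1)$. Since this fiber has dimension one, $\cC$ is a flat complete intersection over $\Z_p$.

Near the cosets we have kept, the curve consists of many nearly parallel discs.

\begin{lemma}\label{branch}
Let $\nu\geq\kappa$. Let $\xi\in\{0,\ldots,n-1\}^{d-1}$ and $z\in\Z_p$, and suppose that $(\xi,z)$ reduces into $A$. There is a $\theta(\tau)\in\Z_p\langle\tau\rangle^{d-1}$ such that
\[
\gamma(\tau)=\big(\xi+p^\kappa\theta(\tau),\ z+p^\nu\tau\big)
\]
lies on $\cC$. For $|\tau|_p\leq1$ the point $\gamma(\tau)$ lies in $\Omega$, and the matrix $(\partial F_i/\partial y_j)_{i,j<d}$ is invertible there.
\end{lemma}

\begin{proof}
Substitute $y_i=\xi_i+p^\kappa\theta_i$ for $i<d$, and $y_d=z+p^\nu\tau$. This maps the unit polydisc into $\Omega$. Put
\[
\rho_i=p^\kappa\prod_{0\leq b<n,\ b\neq\xi_i}(\xi_i-b).
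\]
Since $n<p^\kappa$, we have $(y_i)_n/\rho_i\equiv\theta_i\bmod p$. Lemma~\ref{spacing}, applied with all $p$ residue classes, gives
\[
|\rho_i|_p\geq e^{-nw}/(pn)>e^{-n(w+3\eta)}.
\]
Hence $F_i/\rho_i$ also lies in $\Z_p[\theta,\tau]$ and is congruent to $\theta_i$ modulo $p$. The lemma follows from Hensel's lemma over the $p$-adically complete ring $\Z_p\langle\tau\rangle$.
\end{proof}

We call $\gamma$ a {\em branch}. Modulo $p$ it is the constant point $(\xi,z)$. Composition with $\gamma$ therefore maps the local ring of $\cC$ at that point to $\Z_p\langle\tau\rangle$.

\subsection{Divisors on the Curve}

For $z\in\Z_p$, the form $y_d-zy_0$ vanishes identically on none of the lines $\ell_a$. It cuts out a Cartier divisor on $\cC$ which is finite and flat over $\Z_p$, with one closed point on each $\ell_a$. A finite scheme over $\Z_p$ is a disjoint union of local schemes, so this divisor decomposes as $\sum_aH_{a,z}$.

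Each $H_{a,z}$ is an effective Cartier divisor. It meets the special fiber only at the point $(a,z\bmod p)$, and has local equation $y_d-z$ there. It has degree $1$ on $\ell_a$ and degree $0$ on the other lines. Its restriction to $\cC_s$ depends only on $z$ modulo $p^s$.

This decomposition lets us prescribe different roots above different lines. Let $z_{a,0}<z_{a,1}<\cdots$ be the non-negative integers $z$ with $(a,z\bmod p)\in A$. By Theorem~\ref{sieve}(1) they fill $m$ residue classes. Set
\[
D_N=\sum_{j<N}\ \sum_{a\in\F_p^{d-1}}H_{a,z_{a,j}}.
\]
We would like $D_N$ to be cut out by a form of degree $N$. This can be arranged to any fixed precision.

\begin{lemma}\label{picard}
For each $s\geq1$, the line bundles $\cO(D_N)$ and $\cO(N)$ are isomorphic on $\cC_s$ for all sufficiently divisible $N$.
\end{lemma}

\begin{proof}
The classes of line bundles on $\cC_s$ having degree $0$ on every $\ell_a$ form a finite group. To see this, first consider the reduced curve. There such a bundle becomes trivial on the normalization, which is a disjoint union of lines, and so it is determined by a finite amount of gluing data at the common point. We pass from the reduced curve to $\cC_s$ by finitely many square-zero thickenings. At each step the kernel on Picard groups is a quotient of $H^1$ of a coherent sheaf, which is finite.

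Each of the bundles $\cO(D_{j+1}-D_j)\otimes\cO(-1)$ lies in this finite group. They are periodic in $j$, because $z_{a,j+mp^{s-1}}=z_{a,j}+p^s$. Their product over $j<N$ is therefore trivial whenever $N$ is divisible by $mp^{s-1}$ times the order of the group.
\end{proof}

We will pass from fixed precision to an exact identity by letting a bounded number of the roots move. By Lemma~\ref{picard} with $s=1$ and Serre vanishing, we can fix $N_0$ so that on $\cC_1$ the bundle $\cO(D_{N_0})$ is globally generated and has vanishing $H^1$. Then fix $\nu\geq\kappa$ with $p^\nu>z_{a,j}$ for all $a$ and all $j<N_0$.

For each $\xi\in\{0,\ldots,n-1\}^{d-1}$, and each coset $z+p^\nu\Z_p$ such that $(\xi,z)$ reduces into $A$, we fix one branch. In what follows, the constants implied by $\gg$ and $\ll$ may depend on everything chosen so far, but not on $N$.

\begin{lemma}\label{target}
For all large and sufficiently divisible $N$ there is a form $T$ of degree $N$ over $\Z_p$ with the following properties. Let $\gamma$ be the branch attached to $\xi$ and $z+p^\nu\Z_p$, and let $a=\xi\bmod p$. Then
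\begin{enumerate}
\item $T\circ\gamma$ is the product of a non-zero constant, a unit of $\Z_p\langle\tau\rangle$, and one factor $\tau-\zeta_j$ with $\zeta_j\in\Z_p$ for each $j<N$ such that $z_{a,j}\in z+p^\nu\Z_p$;
\item $|\zeta_i-\zeta_j|_p\gg N^{-1}$ for $i\neq j$;
\item $|(T\circ\gamma)'(\zeta_j)|_p\gg N^{-1}e^{-N(w+2\eta)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s=\nu N_0+1$, take $N>N_0$ as in Lemma~\ref{picard}, and let
\[
\cN=\cO(N)\otimes\cO(D_{N_0}-D_N).
\]
Then $\cN$ is isomorphic to $\cO(D_{N_0})$ on $\cC_s$. In particular $H^1(\cC_1,\cN)=0$, and so $H^1(\cC,\cN)=0$ by flatness and Nakayama's lemma. It follows that sections of $\cN$ lift from $\cC_1$ and from $\cC_s$ to $\cC$. Hence $\cN$ is globally generated, and the canonical section of $\cO(D_{N_0})$ on $\cC_s$ lifts to a section $\sigma$ of $\cN$.

The possible lifts form a coset of $p^sH^0(\cC,\cN)$. We use this freedom to keep the roots apart. For each $\xi$ and each $N_0\leq j<N$, one of the branches attached to $\xi$ has a $\Z_p$-point with $y_d=z_{a,j}$, where $a=\xi\bmod p$. There are fewer than $n^{d-1}N$ such points. Choose $\sigma$ at random according to Haar measure on the coset. Because $\cN$ is globally generated, the value of $\sigma$ at any one of these points is uniformly distributed on a coset of $p^s\Z_p$. By the union bound, some choice of $\sigma$ satisfies
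\begin{equation}\label{apart}
|\sigma|_p\geq\frac{p^{-s}}{2n^{d-1}N}\quad\text{at all of these points}.
\end{equation}
The product of $\sigma$ with the canonical section of $\cO(D_N-D_{N_0})$ is a section of $\cO(N)$ on $\cC$. For large $N$ it is the restriction of a form $T$ over $\Z_p$.

Now fix a branch $\gamma$, and write $t=z+p^\nu\tau$. In a local trivialization of $\cN$,
\[
\sigma\circ\gamma\equiv(\text{unit})\cdot\prod_{j<N_0}(t-z_{a,j})\pmod{p^s}.
\]
By the choice of $\nu$, at most one $z_{a,j}$ with $j<N_0$ lies in $z+p^\nu\Z_p$. Let $\chi\in\{0,1\}$ be the number which do. The factor belonging to such a $j$ is $p^\nu$ times a monic linear polynomial in $\tau$. Every other factor is a unit times a power of $p$ smaller than $p^\nu$. Since $s>\nu N_0$, the Weierstrass preparation theorem gives
\[
\sigma\circ\gamma=(\text{unit})\cdot p^v(\tau-\zeta)^\chi,\qquad0\leq v\leq\nu N_0,\quad\zeta\in\Z_p.
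\]
Consequently
\begin{equation}\label{factor}
T\circ\gamma=(\text{unit})\cdot p^v(\tau-\zeta)^\chi\prod_{N_0\leq j<N}(t-z_{a,j}).
\end{equation}
A factor $t-z_{a,j}$ with $z_{a,j}\notin z+p^\nu\Z_p$ is a constant times a unit, so this proves (1).

The $z_{a,j}$ with $j<N$ are distinct non-negative integers less than $2N+p$, so their mutual $p$-adic distances are $\gg N^{-1}$. If $\chi=1$, then \eqref{apart} shows that $\zeta$ is at distance $\gg N^{-1}$ from each of the other roots. This proves (2).

For (3), differentiate \eqref{factor} at a root. Apply Lemma~\ref{spacing} with $J=\{N_0,\ldots,N-1\}$, together with \eqref{robin}. Apart from constants, at most one factor is not covered by that lemma. At the root $\zeta$ it is the smallest of the factors $t-z_{a,j}$, and at any other root it is $(\tau-\zeta)^\chi$. In both cases it has absolute value $\gg N^{-1}$ by (2).
\end{proof}

\subsection{The Last Equation}\label{last}

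\begin{thm}\label{system}
Let $n$ and $F_1,\ldots,F_{d-1}$ be as above. There are an integer $N\geq n$ and an integer form $F_d$ of degree $N$ with $\|F_d\|\leq e^{cN}$, such that the common zero set $\cZ\subseteq\PP^d(\Qb)$ of $F_1,\ldots,F_d$ has exactly $n^{d-1}N$ points.

For every $p\in S$ these points lie in $\Z_p^d$. In the chart at $p$ they can be labeled by the pairs $(\xi,j)$, with $\xi\in\{0,\ldots,n-1\}^{d-1}$ and $0\leq j<N$, so that the point with label $(\xi,j)$ is congruent modulo $p^\kappa$ to $(\xi,z_{a,j})$, where $a=\xi\bmod p$.
\end{thm}

\begin{proof}
Take $N$ to be a large multiple of $n_0$ for which Lemma~\ref{target} applies at every $p\in S$. Let $F_d$ be given by Theorem~\ref{approxthm}, with the forms from that lemma as targets.

Fix $p\in S$, a branch $\gamma$, and a root $\zeta_j$ of $f=T\circ\gamma$. By Lemma~\ref{target}(2) we can choose an integer $r\geq1$, the same for all roots on this branch, with $p^r\ll N$ and with $p^{-r}$ smaller than all distances between the roots. By Lemma~\ref{target}(1),
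\begin{equation}\label{hensel}
\frac{f(\zeta_j+p^r\tau)}{p^rf'(\zeta_j)}\equiv\tau\pmod p\qquad\text{in }\Z_p\langle\tau\rangle.
\end{equation}
By Lemma~\ref{target}(3) the denominator has absolute value $\gg N^{-2}e^{-N(w+2\eta)}$. On the other hand, the branch lies in $\Omega$, so $|F_d\circ\gamma-f|_p\leq e^{-N(w+3\eta)}$ on the unit disc. For large $N$, then, \eqref{hensel} remains true with $F_d\circ\gamma$ in the numerator. Hensel's lemma gives a simple root of $F_d\circ\gamma$ in $\zeta_j+p^r\Z_p$.

We obtain in this way a common zero of $F_1,\ldots,F_d$ in $\Z_p^d$ for each pair $(\xi,j)$. It satisfies the stated congruence because $\nu\geq\kappa$. Distinct branches are disjoint, and so are the discs $\zeta_j+p^r\Z_p$ on one branch. Hence these $n^{d-1}N$ zeros are distinct. By Lemma~\ref{branch} and the simplicity of the root, the Jacobian of the system is non-zero at each of them, so they are isolated.

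By B\'ezout's inequality \cite[Example 12.3.1]{Fulton}, the common zero set in $\PP^d(\Qb_p)$ has at most $n^{d-1}N$ irreducible components. It therefore consists of exactly these points. They are algebraic, since the set is finite and defined over $\Q$.
\end{proof}

\subsection{Zariski Density}

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
The set $\cZ$ of Theorem~\ref{system} is stable under the Galois group of $\Q$. Our charts differ from the standard one by elements of $\mathrm{GL}_d(\Z_p)$. So all conjugates of every point of $\cZ$ lie in $\Z_p^d$, in the standard chart, for every $p\in S$.

By Theorem~\ref{bezout}, the average height on $\cZ$ is at most
\[
H=dc+d^2=\frac d{d+1}L+O(d^2),
\]
and this number does not depend on $n$ or $N$. Heights are non-negative, so a proportion at least $1/(H+1)$ of the points of $\cZ$ have height at most $H+1$.

It remains to find such a point outside any given hypersurface $Y$. Replacing $Y$ by the union of its conjugates, we may assume that it is defined over $\Q$. Fix $p\in S$. The set $Y\cap\Z_p^d$ is compact and has measure zero, so it meets only $o(p^{dl})$ cosets of $p^l\Z_p^d$ as $l\to\infty$. If $n\geq p^l$, then by Theorem~\ref{system} and \eqref{robin} each such coset contains at most
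\[
\Big\lceil\frac n{p^l}\Big\rceil^{d-1}\Big\lceil\frac N{m_pp^{l-1}}\Big\rceil\leq\frac{2^{d+1}}{p^{dl}}\,n^{d-1}N
\]
points of $\cZ$. Choose $l$ large, and then carry out the construction with $n\geq p^l$. The proportion of $\cZ$ lying on $Y$ is then less than $1/(H+1)$. Hence some point of $\cZ$ outside $Y$ has height at most $H+1$.
\end{proof}

\end{document}
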